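\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bb}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\,{\rm d}}
\newcommand{\blk}[1]{\|#1\|_{\square}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\unc}{unc}
\setlist[enumerate]{label=\textnormal{(\roman*)}}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{ex}[dfn]{Example}
\newtheorem{rmk}[dfn]{Remark}
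\theoremstyle{plain}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}

\begin{document}

\title{Neural network Banach spaces on finite samples: \\ the Radon norm has no discrete counterpart}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The norm of the reproducing kernel Banach space of one hidden layer ReLU networks is the total variation of a filtered Radon transform. A learning problem depends on it only through the norm induced on the values at the $N$ training inputs. We ask whether this induced norm is again the $L^p$ norm of a linear transform, as it is, up to constants, for kernel methods, Sobolev spaces and univariate networks. We prove that, for random inputs in any fixed dimension $d\ge2$ and for every finite $p$, the best formula of this kind is off by a factor $N^{1/2-o(1)}$. The exponent is the largest possible for a norm on $\R^N$. Thus no discrete total variation describes the neural network norm essentially better than a kernel does. As a consequence, the least Lipschitz constant of a map from labels to interpolating networks is also $N^{1/2-o(1)}$. We further obtain polynomial lower bounds for frame expansions and for all well separated inputs. The main tool is a new inequality, which shows that the smoothed Radon transform of a signed measure carried by random points has almost no cancellation in $L^1$.
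\end{abstract}

\maketitle

\section{Introduction}

A one hidden layer neural network of arbitrary width is described by a measure on the set of neurons, and the total variation of this measure defines a norm on functions \cite{bach}. Bartolucci, De Vito, Rosasco and Vigogna \cite{bdrv} placed the resulting spaces in the theory of reproducing kernel Banach spaces (RKBS), and developed two parallels with kernel methods. One is a representer theorem: regularized fitting of $N$ data is solved by a network with at most $N$ neurons. The other, building on \cite{savarese,ongie,parhi}, is a formula for the norm. For the ReLU and its powers, the norm of $f$ is, up to a finite-dimensional term, the total variation of a linear transform of $f$, namely a filtered Radon transform.

In a Hilbert space the two corresponding facts merge into one. A learning problem involves the regularizer only through the least norm of a function taking given values $y\in\R^N$ at the training inputs. We call this quantity the \emph{sample norm} of $y$. For a kernel with Gram matrix $\mathsf K$ it equals $|\mathsf K^{-1/2}y|$, and kernel methods rest on this identity. The phenomenon extends well beyond Hilbert spaces. Fefferman, Israel and Luli \cite{fil} proved that the sample norm of an $L^p$ Sobolev space with $p>d$ is comparable to $\|Ty\|_{\ell^p}$ for some matrix $T$, with constants independent of the inputs. For univariate ReLU networks the same holds with $p=1$, and $T$ is essentially the difference matrix of trend filtering \cite{savarese,tibshirani}.

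It is then natural to look for a discrete Radon transform, that is, a matrix $T$ depending on the inputs such that $\|Ty\|_{\ell^1}$ is comparable to the least norm of a network interpolating $y$. Such a matrix would play the role of the Gram matrix. It would reduce training, up to constants, to a generalized lasso for the fitted values, and would give the representer theorem the computational content whose absence is noted in \cite{bdrv}.

We show that no such matrix exists in dimension $d\ge2$, and we determine the size of the failure. For $N$ random inputs and any $1\le p<\infty$, the best approximation of the sample norm by an expression $\|Ty\|_{L^p}$ is accurate only within a factor $N^{1/2-o(1)}$. Here $T$ is an arbitrary linear map, chosen after seeing the inputs, with any number of rows. Every norm on $\R^N$ is within a factor $\sqrt N$ of a Euclidean one. Hence a norm that is a total variation before sampling becomes, after sampling, almost as far from all total variations as a norm can be, and this happens already in the plane. Combined with the Radon formula of \cite{bdrv}, the result has a consequence for learning algorithms. For any interpolation rule, and for regularized least squares, adding one neuron to the labels can change the output by $N^{1/2-o(1)}$ times the norm of that neuron. For kernel methods the corresponding factor is at most one.

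The cause is aliasing. A ridge function that oscillates at the scale of the sample spacing looks like noise once it is restricted to random points. We express this through an inequality for the Radon transform, which holds simultaneously for all signed measures carried by the sample. To prove it, we show that a measure with too much cancellation would allow us to locate many sample points from the knowledge of a few, which independent points do not permit.

Section~\ref{sec:back} recalls the RKBS of neural networks and introduces sample norms. Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} compares them with the literature. The inequality for the Radon transform is established in Section~\ref{sec:radon} and applied in Section~\ref{sec:proofs}. Two auxiliary lemmas are proved in Appendix~\ref{app}.

\medskip
\noindent\textbf{Notation.}
The Euclidean norm of a vector, the cardinality of a finite set and the measure of a measurable set are all denoted by $|\cdot|$. We write $\one_J$ for the indicator of $J$, and multiply vectors entrywise. The parameter space is $\Xi=S^{d-1}\times\R$, with points $\theta=(n,t)$ and measure ${\rm d}\theta={\rm d}n\D t$, and $\|\cdot\|_p$ is the norm of $L^p(\Xi)$. The scalar products of $\R^N$ and $L^2(\Xi)$ are written $\langle\cdot,\cdot\rangle$. Throughout, $N$ is large and $L=\log N$. The symbol $\lesssim$ denotes an inequality up to a constant. Such constants, and the meaning of ``large'', may depend on the fixed parameters ($d$, $m$, $\beta$, $p$, $\gamma$, and the density bound or separation constant of the inputs), but on nothing else.

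\section{Background: RKBS and sample norms}\label{sec:back}

\subsection{The hypothesis space}
Fix an integer $m\ge2$ and let $\sigma_m(t)=\max\{0,t\}^{m-1}/(m-1)!$, so that $\sigma_2$ is the ReLU. Fix a continuous, positive and even function $\beta$ on $\Xi$ such that $|t|^{m-1}\sup_n\beta(n,t)\to0$ as $|t|\to\infty$. The neuron with parameter $\theta$ is
\[
\rho_\theta(x)=\beta(\theta)\,\sigma_m(n\cdot x-t),\qquad x\in\R^d .
\]
The RKBS $\bb_m$ of \cite{bdrv} consists of the functions $f_\mu=\int_\Xi\rho_\theta\D\mu(\theta)$, where $\mu$ is a bounded measure, with the norm
$\|f\|_{\bb_m}=\inf\{\|\mu\|_{\TV}:f=f_\mu\}$. We will use the following description of this norm, in which $\mathcal R$ is the Radon transform and $\Lambda^{d-1}$ is the ramp filter.

\begin{thm}[{\cite[Theorem 4.1]{bdrv}}]\label{thm:source}
The operator $\mathcal D=(2(2\pi)^{d-1}\beta)^{-1}\partial_t^m\Lambda^{d-1}\mathcal R$ maps $\bb_m$ linearly into the bounded measures on $\Xi$. There is a linear projection $P$ of $\bb_m$ onto the polynomials of degree less than $m$ such that
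\[
\|f\|_{\bb_m}\le\|\mathcal Df\|_{\TV}+\|Pf\|_{\bb_m}\le2\|f\|_{\bb_m},\qquad f\in\bb_m .
\]
\end{thm}

\subsection{Sample norms and their distortion}
Let $X=(x_1,\dots,x_N)$ be distinct points of $[0,1)^d$, and write $f|_X=(f(x_i))_{i\le N}$. The \emph{sample norm} is
\[
\|y\|_X=\inf\{\|f\|_{\bb_m}:f|_X=y\},\qquad y\in\R^N .
\]
Minimizing an empirical risk plus $\|f\|_{\bb_m}$ amounts to minimizing the same risk plus $\|y\|_X$ over the fitted values $y$. Put $r_\theta=\rho_\theta|_X$. These vectors span $\R^N$, as one sees by choosing $n$ such that the numbers $n\cdot x_i$ are distinct. Together with $0$ they form a compact set. The unit ball of $\|\cdot\|_X$ is therefore the convex hull of the vectors $\pm r_\theta$, and the dual norm is
\[
\|v\|_*=\sup_{\theta\in\Xi}|\langle v,r_\theta\rangle| .
\]

\begin{dfn}
For $1\le p<\infty$, the \emph{distortion} $c_p(X)$ is the infimum of the numbers $\Delta$ for which there are a measure $\nu$ and a linear map $T:\R^N\to L^p(\nu)$ with
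\begin{equation}\label{eq:T}
\|y\|_X\le\|Ty\|_{L^p(\nu)}\le\Delta\|y\|_X,\qquad y\in\R^N .
\end{equation}
\end{dfn}

Finitely many bounded measures have densities with respect to a common one. Thus $c_1(X)$ accounts for all formulas $\|Ty\|_{\TV}$, and for sums of such terms. Similarly, $c_2(X)$ accounts for all kernels. Euclidean spaces embed isometrically in every $L^p$, and finite-dimensional subspaces of $L^p$ embed isometrically in $L^1$ when $p\le2$ \cite[Section III.A]{woj}. Hence
\begin{equation}\label{eq:order}
c_p(X)\le c_2(X)\quad(1\le p<\infty),\qquad c_1(X)\le c_p(X)\quad(1\le p\le2).
\end{equation}

\begin{ex}[Sobolev spaces]\label{ex:sobolev}
Replace $\bb_m$ with the Sobolev space $W^{m,p}(\R^d)$, where $d<p<\infty$. By \cite{fil}, the distortion $c_p(X)$ is bounded by a constant depending only on $d,m,p$. Moreover, there is a linear interpolation operator whose norm obeys the same bound.
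\end{ex}

\begin{ex}[Univariate networks]
Let $d=1$, $m=2$ and $x_1<\dots<x_N$, and set $s_i=(y_{i+1}-y_i)/(x_{i+1}-x_i)$. Piecewise linear interpolation minimizes the total variation of the derivative \cite{savarese}. It follows that $\|y\|_X$ is comparable to $|y_1|+|s_1|+\sum_i|s_{i+1}-s_i|$, and so $c_1(X)\lesssim1$.
\end{ex}

In every dimension, a random feature kernel gives an upper bound. The argument is that of Kiefer and Wolfowitz \cite{kw}.

\begin{prop}\label{prop:upper}
For every $X$ and $p$ we have $c_p(X)\le\sqrt N$. Moreover, there is a linear map $y\mapsto\hat f_y\in\bb_m$ with $\hat f_y|_X=y$ and $\|\hat f_y\|_{\bb_m}\le\sqrt N\|y\|_X$.
\end{prop}

\begin{proof}
By compactness, some probability measure $\pi$ on $\Xi$ maximizes the determinant of $\mathsf K=\int r_\theta r_\theta^\top\D\pi(\theta)$. Differentiating $\log\det\mathsf K$ in the direction $\delta_\theta-\pi$ gives $\langle\mathsf K^{-1}r_\theta,r_\theta\rangle\le N$ for all $\theta$. Hence $|\mathsf K^{-1/2}y|\le\sqrt N\|y\|_X$. The function $\hat f_y=\int\langle\mathsf K^{-1}y,r_\theta\rangle\rho_\theta\D\pi(\theta)$ interpolates $y$, and the Cauchy--Schwarz inequality gives $\|y\|_X\le\|\hat f_y\|_{\bb_m}\le|\mathsf K^{-1/2}y|$. We conclude by \eqref{eq:order}.
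\end{proof}

\section{The neural network norm on a finite sample}\label{sec:main}

From now on $d\ge2$. We call $X$ a \emph{random sample} if its points are independent and drawn from a fixed bounded density on $[0,1)^d$. The results of this section are proved in Section~\ref{sec:proofs}.

\subsection{The distortion of a random sample}
Our main theorem says that Proposition~\ref{prop:upper} is sharp in the exponent, for every $p$.

\begin{thm}\label{thm:main}
Let $d\ge2$, $m\ge2$, $1\le p<\infty$ and $\varepsilon>0$, and let $X$ be a random sample. With probability tending to one as $N\to\infty$,
\[
N^{1/2-\varepsilon}\le c_p(X)\le N^{1/2}.
\]
\end{thm}

The central case is $p=1$, which should be compared with Theorem~\ref{thm:source}. It applies to every discretization of the operator $\mathcal D$. It also applies to graph total variation, to multivariate trend filtering, to $\ell^1$ norms of wavelet or ridgelet coefficients, and to sums of Euclidean norms of linear maps. For each such penalty, its ratio to the sample norm varies by a factor of at least $N^{1/2-\varepsilon}$ as the labels vary.

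\subsection{Stability of fitting rules}
A \emph{fitting rule} is a map $y\mapsto\hat f_y$ from $\R^N$ to $\bb_m$, not necessarily linear, such that $\sup_y\big|\hat f_y|_X-y\big|<\infty$. Every interpolation method is a fitting rule. So is every choice of minimizers of
\[
\frac1N\sum_{i=1}^N(f(x_i)-y_i)^2+\lambda\|f\|_{\bb_m},\qquad\lambda>0,
\]
because optimality forces $\|\hat f_y|_X-y\|_*\le N\lambda/2$. We set
\[
\Lip(\hat f)=\sup_{y\ne y'}\frac{\|\hat f_y-\hat f_{y'}\|_{\bb_m}}{\|y-y'\|_X}
=\sup_{y,\ \theta,\ a\ne0}\frac{\|\hat f_{y+ar_\theta}-\hat f_y\|_{\bb_m}}{|a|}.
\]
The two suprema agree because $y'-y$ is a finite sum $\sum_ja_jr_{\theta_j}$ with $\sum_j|a_j|=\|y'-y\|_X$. For kernel interpolation and kernel ridge regression, the analogous constant is at most $1$.

\begin{cor}\label{cor:lip}
For every $X$, all fitting rules satisfy $\Lip(\hat f)\gtrsim c_1(X)$. In particular, for a random sample and $\varepsilon>0$, with probability tending to one,
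\[
N^{1/2-\varepsilon}\le\inf_{\hat f}\Lip(\hat f)\le N^{1/2}.
\]
The same bounds hold for the least norm of a linear interpolation operator.
\end{cor}

Thus both conclusions of Example~\ref{ex:sobolev} fail for neural networks, with the largest possible exponent.

\subsection{Frames and separated inputs}
Function spaces are also commonly described through the magnitudes of the coefficients in a frame. To measure how far this is possible, let $\unc(X)$ be the infimum of the numbers $\Delta$ for which there are finitely many vectors $u^j,f^j\in\R^N$ such that, for all $y$ and all choices of signs,
\begin{equation}\label{eq:frame}
y=\sum_j\langle u^j,y\rangle f^j,\qquad
\Big\|\sum_j\pm\langle u^j,y\rangle f^j\Big\|_X\le\Delta\|y\|_X .
\end{equation}
The frame may depend on $X$ and may be arbitrarily redundant.

\begin{thm}\label{thm:frame}
For a random sample and $\varepsilon>0$, with probability tending to one,
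\[
\unc(X)\ge N^{\frac12-\frac1{2d}-\varepsilon}.
\]
\end{thm}

A polynomial loss persists if the inputs are placed on a grid, or in any other well separated position.

\begin{thm}\label{thm:sep}
Fix $c_0>0$ and $1\le p<\infty$, and suppose that $|x_i-x_j|\ge c_0N^{-1/d}$ for all $i\ne j$. Then
\[
\min\Big\{c_p(X),\ \unc(X),\ \inf_{\hat f}\Lip(\hat f)\Big\}\gtrsim\frac{N^{1/(2d)}}{\sqrt{\log N}} .
\]
For $p\ge2$ we have $c_p(X)\gtrsim\sqrt{N/\log N}$.
\end{thm}

\begin{rmk}[Other activation functions]
Suppose that $\sigma''$ is a bounded measure and that $\sigma(\lambda t)/\lambda\to\max\{0,t\}$ as $\lambda\to\infty$, as for softplus, GELU and SiLU. Consider the RKBS with neurons $\sigma(w\cdot x-b)/(1+|w|+|b|)$. By Taylor's formula, each of them agrees on the cube with an element of $\bb_2$ of bounded norm. Conversely, each neuron of $\bb_2$ is a pointwise limit of bounded multiples of these neurons. The two sample norms are therefore equivalent, uniformly in $X$, and our lower bounds for $c_p(X)$ and $\unc(X)$ carry over.
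\end{rmk}

\subsection{Discussion: norm formulas, widths and random spaces}\label{sec:disc}

The Radon formula originates in \cite{savarese,ongie} and was developed in \cite{parhi,bdrv}; see \cite{op} for a recent account. On subsets of $\R^d$, the norm is defined by an infimum over extensions, and it is equivalent to the variation norm of the ReLU dictionary \cite{sx1}. Our results show that on finite sets this infimum cannot be replaced by a linear transform. In particular, the agreement between networks and trend filtering in one variable does not extend to any multivariate $\ell^1$ penalty, such as those of \cite{sadhanala}.

Quantitative separations between neural networks and linear methods are known. Siegel and Xu \cite{sx2} found a gap of order $N^{1/2}$ between the $N$-th Kolmogorov width and the $N$-th entropy number of the unit ball, and Winckelman \cite{winck} recently determined the order of the Gelfand widths for the ReLU. The case $p\ge2$ of Theorem~\ref{thm:main} is in this spirit, and it is the easy case. Gaps of this type say nothing about $p=1$, since they occur for $\ell^1$ balls as well. We know of no earlier lower bound for $c_1(X)$ that grows polynomially in $N$.

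Normed spaces with extremal behaviour are classically built from generic subspaces and quotients, following Kashin \cite{kashin}, Figiel, Kwapie\'n and Pe\l czy\'nski \cite{fkp}, and Gluskin \cite{gluskin}. These constructions use about $N^2$ independent random variables. The sample norm shows similar behaviour, although it is determined by $N$ points in a space of fixed dimension. Our way of passing from an inequality in $L^1$ to a structural obstruction goes back to Gordon and Lewis \cite{gl}; see \cite{fkp,ns} for related uses. What is new is the inequality itself, Theorem~\ref{thm:radon}, together with the test vectors that extract the sharp exponent from it.

Our results are asymptotic in $N$ for fixed $d$. They are not lower bounds on statistical risk, nor on running time: for fixed $d$, ReLU training has convex formulations of polynomial size \cite{pe}, which optimize over auxiliary variables. We do not know whether the factor $N^{-\varepsilon}$ in Theorem~\ref{thm:main} can be replaced by a constant, or whether the exponents $\frac12-\frac1{2d}$ and $\frac1{2d}$ in Theorems~\ref{thm:frame} and~\ref{thm:sep} are optimal.

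\section{Radon transform on a random sample}\label{sec:radon}

\subsection{A smoothed Radon transform}
Fix a real $\varphi\in C_c^\infty(-1,1)$ with $\int\varphi=1$, and let $\psi=\varphi^{(d)}$. For a bounded measure $\mu$ on $\R^d$ and a locally integrable function $\Phi$ on $\Xi$, define
\[
\cA\mu(n,t)=\int_{\R^d}\psi(n\cdot z-t)\D\mu(z),\qquad
\cA^*\Phi(z)=\int_\Xi\psi(n\cdot z-t)\Phi(\theta)\D\theta .
\]
Thus $\cA\mu$ is the Radon transform of $\mu$, filtered at unit scale in the variable $t$. The function $\cA\delta_z$ is supported in
\[
H_z=\{(n,t)\in\Xi:|n\cdot z-t|\le1\}.
\]

\begin{lem}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item We have $|H_z\cap H_{z'}|\lesssim(1+|z-z'|)^{-1}$. If $Q$ is a cube of side $\ell\ge1$, then $|\bigcup_{z\in Q}H_z|\lesssim\ell$.
\item For every $l$, the operator $\cA^*$ is bounded from $L^2(\Xi)$ to $W^{l,2}(\R^d)$.
\item For $\kappa\in C^\infty(S^{d-1})$, define $\Psi_\kappa$ by $\Psi_\kappa(z-z')=\langle\kappa\,\cA\delta_z,\cA\delta_{z'}\rangle$. Then $|\partial^\alpha\Psi_\kappa(z)|\le C_{\kappa,\alpha}|z|^{-d-1}$ for $|z|\ge4$ and every multi-index $\alpha$.
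\end{enumerate}
\end{lem}

\begin{proof}
(i) On $H_z\cap H_{z'}$ we have $|n\cdot(z-z')|\le2$. These directions have measure $\lesssim(1+|z-z'|)^{-1}$, and for each of them $t$ lies in an interval of length $2$. In the second claim, for each $n$ the variable $t$ lies in an interval of length $\sqrt d\,\ell+2$.

(ii) For a Schwartz function $F$, the Fourier slice theorem and polar coordinates give
\[
\|\cA F\|_2^2=C\int_{\R^d}|\widehat F(\xi)|^2\,|\xi|^{d+1}|\widehat\varphi(|\xi|)|^2\D\xi .
\]
The weight is bounded and rapidly decreasing. Hence $\cA$ is bounded from $W^{-l,2}(\R^d)$ to $L^2(\Xi)$, and the claim follows by duality.

(iii) Let $\Psi(s)=\int\psi(s+t)\psi(t)\D t$. This is the derivative of order $2d$ of a smooth function supported in $(-2,2)$, and $\Psi_\kappa(z)=\int\kappa(n)\Psi(n\cdot z)\D n$. Write $z=re$ with $|e|=1$. The image of $\kappa(n)n^\alpha\D n$ under $n\mapsto n\cdot e$ has a density $F_e$ whose derivatives are bounded on $[-1/2,1/2]$, uniformly in $e$. We have $\partial^\alpha\Psi_\kappa(z)=\int F_e(s)\Psi^{(|\alpha|)}(rs)\D s$. Integrating by parts $d$ times yields a factor $r^{-d}$, and the integrand is supported in an interval of length $4/r$.
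\end{proof}

A random sample contains points that are very close to each other, and their contributions to $\cA\mu$ can nearly cancel. The next lemma allows us to treat a bounded group of points as a single one. Its proof is in Appendix~\ref{app}.

\begin{lem}\label{lem:cluster}
For every integer $q$ there are $r_0,C\ge1$ with the following property. If $\mu$ is a signed measure carried by a set $Z\subset\R^d$ of at most $q$ points, and $F$ is smooth, then
\[
\Big|\int F\D\mu\Big|\le C\,\|\cA\mu\|_2\,\max_{z\in Z}\|F\|_{C^q(B(z,r_0))}.
\]
\end{lem}

We also need a small ball estimate, again proved in Appendix~\ref{app}. Let $\chi(x)=(\sin x/x)^2$. This function is Lipschitz, satisfies $0\le1-\chi(x)\le\min\{1,x^2\}$, and is at least $1/2$ on $[-1,1]$.

\begin{lem}\label{lem:poisson}
Let $Z=\sum_ja_j\xi_j$ be a finite sum, where the $\xi_j$ are independent Poisson variables and $|a_j|\le\tau$. Then $|\E Z|\;\E\chi(Z/\tau)\le3\tau$.
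\end{lem}

\subsection{Regular samples}
Fix $\gamma\in(0,1/4]$. Let $D$ be a power of two with $N^{1+\gamma}\le D^d\le N^2$, and dilate the random sample to $z_i=Dx_i\in[0,D)^d$. For every measurable set $E$,
\begin{equation}\label{eq:density}
\Prob(z_i\in E)\lesssim N^{-1-\gamma}|E| .
\end{equation}
For $u\in\R^N$ we write $\cA u=\cA(\sum_iu_i\delta_{z_i})$. Set $K=N^{\gamma/(2d)}$, and join $i$ and $j$ when $|z_i-z_j|\le K$. The connected components of this graph are called \emph{clusters}. We denote by $I_0$ the set of indices that form a cluster on their own.

Let $q=\lceil4/\gamma\rceil$, take $r_0$ from Lemma~\ref{lem:cluster}, and define
\[
\Phi^\sharp(z)=\|\cA^*\Phi\|_{C^q(B(z,r_0))} .
\]
By the Sobolev embedding, $\Phi^\sharp(z)\lesssim\|\cA^*\Phi\|_{W^{q+d,2}(B(z,r_0))}$. Thus Lemma~\ref{lem:basic}(ii) gives, for every $1$-separated set $Z\subset\R^d$,
\begin{equation}\label{eq:sharp}
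\int_{\R^d}\Phi^\sharp(z)^2\D z+\sum_{z\in Z}\Phi^\sharp(z)^2\lesssim\|\Phi\|_2^2 .
\end{equation}

In the rest of this section, a \emph{cube} is a dyadic subcube $Q$ of $[0,D)^d$ with side $\ell(Q)\ge1$. For a family $\cQ$ of cubes, let $\Omega(\cQ)$ be the union of the sets $H_z$ with $z\in\bigcup\cQ$. For an integer $j\ge1$, let $\cF_j$ be the class of functions
\[
\Phi=\one_{\Xi\setminus\Omega(\cQ)}\;\chi(\cA\mu_1)\,\cA\mu_2
\qquad\text{with}\qquad\|\Phi\|_2^2\le jN^\gamma,
\]
where $|\cQ|\le j$, and each of $\mu_1,\mu_2$ is a combination of at most $j$ Dirac masses in $[0,D)^d$ with coefficients of modulus at most $N^{q+2}$. This class does not depend on the sample. Property (iii) below says that a function described by about $j$ parameters cannot locate many more than $j$ sample points.

\begin{lem}\label{lem:regular}
With probability tending to one, the sample has the following properties.
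\begin{enumerate}
\item Every cluster has at most $q$ elements, and $|I_0|\ge N/2$.
\item $|z_i-z_{i'}|>1/N$ for all $i\ne i'$.
\item For all $1\le j\le N$ and all $\Phi\in\cF_j$, we have $|\{i:\Phi^\sharp(z_i)\ge1\}|\lesssim jL$.
\end{enumerate}
\end{lem}

\begin{proof}
If a cluster has more than $q$ elements, then some point has $q$ others within distance $qK$. By \eqref{eq:density}, this has probability $\lesssim N(N^{-\gamma}K^d)^q\le N^{-1}$. The expected number of indices outside $I_0$ is $\lesssim N^{1-\gamma/2}$, and Markov's inequality completes the proof of (i). Property (ii) fails with probability $\lesssim N^{1-\gamma-d}$.

For (iii), round the coordinates of the atoms and the coefficients of $\mu_1,\mu_2$ down to multiples of $N^{-C_1}$. If $C_1$ is a large enough constant, the resulting function $\Phi'$ satisfies $\|\Phi-\Phi'\|_2\le1/N$. Indeed, $\psi$ and $\chi$ are bounded and Lipschitz, and both $\Phi$ and $\Phi'$ vanish for $|t|>\sqrt dD+1$. By \eqref{eq:sharp}, the set $\{\Phi^\sharp\ge1\}$ is then contained in $E=\{(\Phi')^\sharp\ge1/2\}$, and $|E|\lesssim jN^\gamma$.

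As $\Phi$ ranges over $\cF_j$, the set $E$ ranges over a deterministic family with at most $e^{C_2jL}$ members. For a fixed member, the number $Y$ of points $z_i\in E$ is binomial, and $\E Y\lesssim j$ by \eqref{eq:density}. We have $\Prob(Y\ge y)\le e^{-y}\E e^Y\le e^{2\E Y-y}$. Take $y=(C_2+3)jL$, and apply the union bound over the family and over $j$.
\end{proof}

We call a sample with these properties \emph{regular}. The remaining arguments use no other information on $X$.

Let the sample be regular and let $u\in\R^N$. For each cluster $S$, write
\[
\cA(u\one_S)=b_Se_S,\qquad b_S=\|\cA(u\one_S)\|_2,\qquad H_S=\bigcup_{i\in S}H_{z_i},
\]
with $e_S=0$ if $b_S=0$. Define $b\in\R^N$ by $b_i=b_S$ for $i\in S$. For $i\in I_0$, the amplitude $b_i$ is a fixed positive multiple of $|u_i|$. We apply Lemma~\ref{lem:cluster} with $F(z)=\psi(n\cdot z-t)$, with $F$ a bump of radius $1/N$ centred at $z_i$, and with $F=\cA^*\Phi$. This gives, respectively,
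\begin{equation}\label{eq:eS}
|e_S|\lesssim\one_{H_S},\qquad|u_i|\lesssim N^qb_i,\qquad|\langle e_S,\Phi\rangle|\lesssim\max_{i\in S}\Phi^\sharp(z_i).
\end{equation}
The last estimate and \eqref{eq:sharp} yield a Bessel inequality and its dual form:
\begin{equation}\label{eq:bessel}
\sum_S\langle e_S,\Phi\rangle^2\lesssim\|\Phi\|_2^2,\qquad
\Big\|\sum_Sa_Se_S\Big\|_2^2\lesssim\sum_Sa_S^2 .
\end{equation}
Clusters have diameter at most $qK$ and mutual distance greater than $K$. Hence all distances between a point of $S$ and a point of $S'\ne S$ are comparable, and Lemma~\ref{lem:basic}(i) gives
\begin{equation}\label{eq:overlap}
|H_S\cap H_{S'}|\lesssim|z_i-z_{i'}|^{-1}\le K^{-1},\qquad i\in S,\ i'\in S' .
\end{equation}
Finally, apply Lemma~\ref{lem:cluster} in each variable of $\Psi_1(z-z')$, where $\Psi_1$ corresponds to $\kappa=1$. By Lemma~\ref{lem:basic}(iii), we get $|\langle e_S,e_{S'}\rangle|\lesssim|z_i-z_{i'}|^{-d-1}$. The sum of these terms over $S'\ne S$ is $\lesssim K^{-d-1}$. Therefore
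\begin{equation}\label{eq:riesz}
|u\one_{I_0}|^2\lesssim\sum_Sb_S^2\le2\|\cA u\|_2^2 .
\end{equation}

\subsection{A lower bound in \texorpdfstring{$L^1$}{L1}}
The norm $\|\cA u\|_1$ depends on how $u$ is spread in space, because few hyperplanes meet a small cube. To account for this, define
\[
\blk v=\min\Big\{\sum_Q\ell(Q)^{1/2}|v^Q|\ :\ v=\sum_Qv^Q,\quad v^Q_i=0\text{ if }z_i\notin Q\Big\},\qquad v\in\R^N,
\]
where $Q$ runs over all cubes. This norm is a nondecreasing function of the moduli $|v_i|$, and it satisfies $|v|\le\blk v\le\sum_i|v_i|$. The unit ball of its dual consists of the vectors $f$ such that
\begin{equation}\label{eq:morrey}
\sum_{z_i\in Q}f_i^2\le\ell(Q)\qquad\text{for every cube }Q .
\end{equation}

\begin{lem}\label{lem:cz}
For every $v\in\R^N$ and $a>0$ there is a family $\cQ$ of cubes such that
\[
\sum_{Q\in\cQ}\ell(Q)\le a,\qquad\sum_{z_i\notin\bigcup\cQ}v_i^2\lesssim\frac{L\blk v^2}{a}.
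\]
\end{lem}

\begin{proof}
Take an optimal decomposition of $v$, and let $\cQ$ consist of the cubes with $|v^Q|>\ell(Q)^{1/2}\blk v/a$. The first bound follows, and also $\sum_{Q\notin\cQ}|v^Q|^2\le\blk v^2/a$. Outside $\bigcup\cQ$ we have $v=\sum_{Q\notin\cQ}v^Q$. Each point lies in $\lesssim L$ cubes, so the Cauchy--Schwarz inequality gives the second bound.
\end{proof}

\begin{thm}\label{thm:radon}
If the sample is regular and $N$ is large, then
\[
\blk{u\one_{I_0}}\lesssim\blk b\le N^{3\gamma}\|\cA u\|_1\qquad\text{for every }u\in\R^N .
\]
\end{thm}

\begin{proof}
The first inequality follows from monotonicity. For the second, let $u\ne0$. We will single out $k$ clusters. Assuming that $\|\cA u\|_1$ is too small, we will then locate a fixed fraction of them with a function in $\cF_j$, where $j\lesssim k/L^2$.

\smallskip
\emph{Step 1: choice of an amplitude.}
Normalize $u$ so that $\blk b=1$. For $\lambda\in2^{\Z}$, consider $\lambda^{-\gamma}\blk{b\one_{\{b\le\lambda\}}}$. This quantity equals $1$ at $\lambda=1$, is smaller for $\lambda>1$, and never exceeds $N\lambda^{1-\gamma}$. Hence it attains its maximum at some $\lambda\in[N^{-2},1]$. Replace $u$ by $u/\lambda$, and set $M=\blk{b\one_{\{b\le1\}}}>0$ and $G=\cA u$. Then
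\begin{equation}\label{eq:amp}
\blk{b\one_{\{b\le2^l\}}}\le2^{\gamma l}M\quad(l\in\Z),\qquad\blk b\le N^{2\gamma}M .
\end{equation}

\smallskip
\emph{Step 2: a spread family of clusters.}
Let $J_0=\{i:1/2<b_i\le1\}$. By \eqref{eq:amp}, $\blk{\one_{J_0}}\ge(1-2^{-\gamma})M$. In particular $J_0$ is not empty, so $\blk{\one_{J_0}}\ge1$. By duality there is a vector $f\ge0$, supported on $J_0$, which satisfies \eqref{eq:morrey} and $\sum_if_i=\blk{\one_{J_0}}$. Its entries are at most $1$, and those below $1/(2N)$ contribute at most half of the sum. Hence there is $s\ge1$ such that the set $I=\{i:1/(2s)<f_i\le1/s\}$ satisfies $|I|/s\gtrsim M/L$.

Let $\cI$ be the family of clusters that meet $I$, and let $k=|\cI|\ge|I|/q$. Then
\begin{equation}\label{eq:k}
M\lesssim Lk/s,\qquad1/2<b_S\le1\quad(S\in\cI).
\end{equation}
By \eqref{eq:morrey}, a ball of radius $r\ge1$ contains $\lesssim s^2r$ points $z_i$ with $i\in I$. Choose a representative in $I$ for each $S\in\cI$, and sum \eqref{eq:overlap} over dyadic ranges of distances. For the function $\cN=\sum_{S\in\cI}\one_{H_S}$, this gives
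\begin{equation}\label{eq:mult}
\|\cN\|_2^2=\sum_{S,S'\in\cI}|H_S\cap H_{S'}|\lesssim ks^2L .
\end{equation}

Let $\varrho$ be the largest element of $2^\Z$ with $\varrho^\gamma\le L^{-3}$, and set
\[
\eta=\frac{\varrho}{L^2},\qquad\tau=\frac{sL}{\eta},\qquad a=\frac{k}{s^2L^2}=\frac{k}{\eta^2\tau^2}.
\]
Note that $1/\eta$ is bounded by a fixed power of $L$. If $\|G\|_1>k/(\tau L)$, then $\|G\|_1\gtrsim\eta M/L^3$ by \eqref{eq:k}, and the theorem follows from \eqref{eq:amp}. We therefore assume that
\begin{equation}\label{eq:contra}
\|G\|_1\le\frac{k}{\tau L},
\end{equation}
and derive a contradiction.

\smallskip
\emph{Step 3: removal of heavy cubes.}
By \eqref{eq:amp},
\[
\blk{b\one_{\{b\le\varrho\}}}\le\varrho^\gamma M,\qquad
\blk{b^{1/2}\one_{\{b>\varrho\}}}\lesssim\sum_{2^l>\varrho}2^{(\gamma-1/2)l}M\lesssim\varrho^{\gamma-1/2}M .
\]
Apply Lemma~\ref{lem:cz} to these two vectors, with the value of $a$ chosen above. Let $\cQ$ be the union of the two families, and put $\Omega=\Omega(\cQ)$. Then $|\cQ|\le2a\le2k/L^2$, and $|\Omega|\lesssim a$ by Lemma~\ref{lem:basic}(i).

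Call a cluster \emph{visible} if at least one of its points lies outside $\bigcup\cQ$. For the other clusters, $H_S\subset\Omega$. Divide the visible clusters into the family $\cT$ of those with $b_S\le\varrho$ and the family $\cL$ of those with $b_S>\varrho$. Write $G_\cT$ and $G_\cL$ for the corresponding sums of $b_Se_S$. By \eqref{eq:k}, we have $L\varrho^{2\gamma}M^2/a\lesssim k/L$. Hence Lemma~\ref{lem:cz} and \eqref{eq:bessel} give
\begin{equation}\label{eq:split}
G=G_\cT+G_\cL\ \text{ on }\Xi\setminus\Omega,\qquad
\|G_\cT\|_2^2\lesssim\frac kL,\qquad\sum_{S\in\cL}b_S\lesssim\frac k\varrho .
\end{equation}

\smallskip
\emph{Step 4: a cutoff determined by few clusters.}
For $S\in\cL$, let $\xi_S$ be independent Poisson variables with means $\eta b_S$. Put $G'=\eta^{-1}\sum_{S\in\cL}\xi_Se_S$. Then
\begin{equation}\label{eq:maurey}
\E G'=G_\cL,\qquad\E\sum_{S\in\cL}\xi_S\lesssim\frac k{L^2},\qquad
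\E\|G'-G_\cL\|_2^2=\frac1\eta\sum_{S\in\cL}b_S\lesssim\frac k{\eta^2}.
\end{equation}
Define $w=\one_{\Xi\setminus\Omega}\,\chi(G'/\tau)$, so that $0\le w\le1$. By \eqref{eq:eS}, we have $|e_S|/\eta\le\tau$, so Lemma~\ref{lem:poisson} applies to $G'(\theta)$ for each $\theta$. Outside $\Omega$ we obtain
\[
\E[w^2G_\cL^2]\le\min\{G_\cL^2,\,3\tau|G_\cL|\}\lesssim G_\cT^2+\tau|G|,
\]
where the last step uses $|G_\cL|\le2\max\{|G_\cT|,|G|\}$. Also outside $\Omega$,
\[
1-w\le\min\{1,(G'/\tau)^2\}\lesssim\tau^{-2}(G'-G_\cL)^2+\tau^{-2}G_\cT^2+\tau^{-1}|G| .
\]
We integrate these two bounds, using \eqref{eq:contra}, \eqref{eq:split}, \eqref{eq:maurey} and $|\Omega|\lesssim a$. By Markov's inequality, we can then fix a realization of the variables $\xi_S$ for which
\begin{equation}\label{eq:first}
\sum_{S\in\cL}\xi_S\lesssim\frac k{L^2},\qquad\|wG_\cL\|_2^2\lesssim\frac kL,\qquad\|1-w\|_1\lesssim a .
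\end{equation}
Now \eqref{eq:eS}, \eqref{eq:mult} and \eqref{eq:bessel} give
\[
\sum_{S\in\cI}\langle(1-w)e_S,e_S\rangle\lesssim\|1-w\|_1^{1/2}\|\cN\|_2\lesssim\frac k{\sqrt L},\qquad
\sum_{S\in\cI}\langle wG_\cL,e_S\rangle^2\lesssim\frac kL .
\]
Hence there is a family $\cI'\subset\cI$ of at least $k/2$ clusters for which $\langle we_S,e_S\rangle\ge3/4$ and $|\langle wG_\cL,e_S\rangle|\le1/8$. Such a cluster is visible, because $w$ vanishes on $\Omega$. It has $b_S>1/2$, so it belongs to $\cL$. Subtracting its own term from $G_\cL$, we find
\begin{equation}\label{eq:cavity}
\sum_{S'\in\cL\setminus\{S\}}b_{S'}\langle we_{S'},e_S\rangle\le\frac18-\frac38=-\frac14,\qquad S\in\cI' .
\end{equation}

\smallskip
\emph{Step 5: locating the clusters of $\cI'$.}
Keep $w$ fixed. Let $\xi'_S$ be new independent Poisson variables with the same means, and put $G''=\eta^{-1}\sum_{S\in\cL}\xi'_Se_S$. For $S\in\cI'$, consider
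\[
Z_S=\frac1\eta\sum_{S'\in\cL\setminus\{S\}}\xi'_{S'}\langle we_{S'},e_S\rangle .
\]
By \eqref{eq:cavity}, $|\E Z_S|\ge1/4$. By \eqref{eq:eS} and \eqref{eq:overlap}, the coefficients of the variables $\xi'_{S'}$ are $\lesssim1/(\eta K)$ in modulus. Since $K$ is a positive power of $N$, they are at most $\tau_0=1/200$. Lemma~\ref{lem:poisson} gives
\[
\Prob(|Z_S|\le\tau_0)\le2\,\E\chi(Z_S/\tau_0)\le24\tau_0\le\frac18 .
\]
Moreover, $\langle wG'',e_S\rangle=Z_S$ unless $\xi'_S\ne0$, which has probability at most $\eta\le1/8$. Thus each $S\in\cI'$ satisfies $|\langle wG'',e_S\rangle|>\tau_0$ with probability at least $3/4$. With probability at least $1/2$, this holds for at least half of $\cI'$. By \eqref{eq:maurey}, \eqref{eq:first} and Markov's inequality, we can fix such a realization that also satisfies
\[
\sum_{S\in\cL}\xi'_S\lesssim\frac k{L^2},\qquad\|wG''\|_2^2\lesssim\frac k{\eta^2}.
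\]

Let $\Phi=C_3wG''$. If the constant $C_3$ is large enough, the last estimate in \eqref{eq:eS} shows that $\Phi^\sharp(z_i)\ge1$ for at least $k/4$ indices $i$.

On the other hand, $\Phi=\one_{\Xi\setminus\Omega(\cQ)}\chi(\cA\mu_1)\cA\mu_2$, where
\[
\mu_1=\frac1{\eta\tau}\sum_{S\in\cL}\frac{\xi_S}{b_S}\sum_{i\in S}u_i\delta_{z_i},\qquad
\mu_2=\frac{C_3}\eta\sum_{S\in\cL}\frac{\xi'_S}{b_S}\sum_{i\in S}u_i\delta_{z_i}.
\]
For a suitable constant $C_4$, the numbers of atoms of these measures and the number of cubes in $\cQ$ are at most $j=\lfloor C_4k/L^2\rfloor\le N$. Since $\Phi\ne0$, we have $j\ge1$. Hence $k\lesssim jL^2$, and $\|\Phi\|_2^2\le jN^\gamma$. By \eqref{eq:eS}, the coefficients of $\mu_1$ and $\mu_2$ are $\lesssim N^{q+1}/\eta$ in modulus, and so at most $N^{q+2}$. Therefore $\Phi\in\cF_j$. Lemma~\ref{lem:regular}(iii) now gives $k/4\lesssim jL\lesssim k/L$, which is false for large $N$.
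\end{proof}

\subsection{Discussion: cancellation and random selection}
If $u$ is supported on $I_0$, then Lemma~\ref{lem:basic}(i), \eqref{eq:bessel} and the Cauchy--Schwarz inequality give the converse bound $\|\cA u\|_1\lesssim\blk u$. Thus Theorem~\ref{thm:radon} determines $\|\cA u\|_1$ up to a factor $N^{3\gamma}$, whatever the signs of $u$. Lattices, in contrast, exhibit strong cancellation in $L^1$ averages over half-spaces \cite{ct}.

The theorem is a relative of the selection theorems of Bourgain \cite{bourgain} and Talagrand \cite{talagrand}, which concern uniformly bounded orthonormal systems. Here each function $\cA\delta_z$ lives on a fraction of order $1/D$ of the relevant hyperplanes, and the $L^1$ and $L^2$ norms are not comparable on the span. In the proof, the overlap estimate \eqref{eq:mult} follows C\'ordoba \cite{cordoba}, and the sparsification \eqref{eq:maurey} is a Poisson version of Maurey's empirical method \cite{pisier}. The idea of confining a large set by means of a small subset comes from the container method of Kleitman and Winston \cite{klw}.

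\section{Proofs of Section~\ref{sec:main}}\label{sec:proofs}

\subsection{Test vectors}
This subsection covers both random and separated inputs. Let $D\ge N^{1/d}$ and $z_i=Dx_i$, and set
\[
h=N^{-1/d},\qquad\ell_0=Dh\ge1 .
\]
We assume only that there is a set $I_0$ of at least $N/2$ indices whose points $z_i$ are $1$-separated. Put $a_\theta=(\psi(n\cdot z_i-t))_{i\le N}$, so that $\cA u(\theta)=\langle u,a_\theta\rangle$. This vector vanishes outside the set $\{|t|\le\sqrt dD+1\}$, which has measure $\lesssim D$. We denote by $\omega=(\omega_i)_{i\le N}$ a vector of independent random signs.

\begin{lem}\label{lem:test}
We have $\|a_\theta\|_X\lesssim D^{m-1}$ for all $\theta$. Moreover, there are a set $I_1\subset I_0$ with $|I_1|\gtrsim N$ and vectors $v^i\in\R^N$, $i\in I_1$, such that:
\begin{enumerate}
\item $v^i_i=1$, and $v^i_j=0$ for $j\in I_1\setminus\{i\}$;
\item $|\langle v^i,r_\theta\rangle|\lesssim h^{m-1}$, and $\langle v^i,r_\theta\rangle=0$ unless $|n\cdot x_i-t|\lesssim h$;
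\item the vector $v^\omega=\sum_{i\in I_1}\omega_iv^i$ satisfies $\E\|v^\omega\|_*\lesssim V$, where $V=h^{m-1}(L\ell_0D^{d-1})^{1/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
Taylor's formula gives
\[
\psi(Dn\cdot x-t)=D^{m-1}\int_{-1}^1\sigma_m\Big(n\cdot x-\frac{t+s}D\Big)\psi^{(m)}(s)\D s .
\]
If $a_\theta\ne0$, the offsets $(t+s)/D$ stay in a fixed interval, on which $\beta$ is bounded below. This proves the first claim.

Let $r-1$ be the dimension of the space of polynomials of degree less than $m$. Divide $[0,1)^d$ into $\lfloor(N/4r)^{1/d}\rfloor^d$ equal cubical cells, whose side is comparable to $h$. In each cell, arrange the indices of $I_0$ in disjoint groups of size $r$, leaving out fewer than $r$. This produces at least $N/(4r)$ groups. Each group supports a nonzero vector that annihilates the polynomials of degree less than $m$. Scale this vector so that an entry of largest modulus, say the $i$-th, equals $1$, and call it $v^i$. Let $I_1$ be the set of these indices. Then (i) holds. If the hyperplane $n\cdot x=t$ misses the cell of $x_i$, then $\rho_\theta$ is a polynomial of degree less than $m$ on that cell. Otherwise $|\rho_\theta|\lesssim h^{m-1}$ there. This gives (ii).

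Since $\beta$ is bounded, for (iii) it suffices to bound the supremum of $|\langle v^\omega,r_\theta\rangle|/\beta(\theta)$. A slab of width $\lesssim\ell_0$ contains $\lesssim\ell_0D^{d-1}$ points $z_i$ with $i\in I_0$. So, for fixed $\theta$, we have a Rademacher sum of variance $\lesssim V^2/L$. As a function of $\theta$, it vanishes for $|t|>\sqrt d$ and has Lipschitz constant $\lesssim N$. Its supremum is thus within $h^{m-1}$ of its maximum over a fixed net of $N^{O(1)}$ points. The subgaussian maximal inequality gives (iii).
\end{proof}

Let $T$ satisfy \eqref{eq:T}. We may assume that $\nu$ is $\sigma$-finite, and write $(Ty)(s)=\langle u^s,y\rangle$ with $u^s\in\R^N$ measurable in $s$. By Fubini's theorem and Lemma~\ref{lem:test},
\begin{equation}\label{eq:budget}
\int\|\cA u^s\|_p^p\D\nu(s)=\int_\Xi\|Ta_\theta\|_{L^p(\nu)}^p\D\theta\lesssim D\,(\Delta D^{m-1})^p .
\end{equation}

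\begin{lem}\label{lem:euclid}
In the above setting:
\begin{enumerate}
\item if $|u\one_{I_0}|\lesssim\|\cA u\|_2$ for all $u$, then $c_p(X)\gtrsim\ell_0^{-m-d}L^{-1/2}D^{d/2}$ for $2\le p<\infty$;
\item if $|u\one_{I_0}|\le B\|\cA u\|_1$ for all $u$, then $\min\{c_1(X),\unc(X)\}\gtrsim\ell_0^{-m-d}L^{-1/2}D^{(d-1)/2}/B$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $y=\omega\one_{I_1}$. Then $\langle v^\omega,y\rangle=|I_1|$, so that $\|y\|_X\ge|I_1|/\|v^\omega\|_*$. By Jensen's inequality,
\begin{equation}\label{eq:noise}
\E\|y\|_X\gtrsim N/V\ge\ell_0^{-m-d}L^{-1/2}D^{m+(d-1)/2}.
\end{equation}

(i) By the inequalities of Khintchine and H\"older, $\E|\langle u,y\rangle|^p\lesssim\|\cA u\|_2^p\lesssim D^{p/2-1}\|\cA u\|_p^p$. Hence \eqref{eq:budget} gives $\E\|y\|_X^p\le\E\|Ty\|_{L^p(\nu)}^p\lesssim(\Delta D^{m-1/2})^p$. Comparing with \eqref{eq:noise} proves the claim.

(ii) Now $\E|\langle u,y\rangle|\le B\|\cA u\|_1$, and \eqref{eq:budget} with $p=1$ gives $N/V\lesssim B\Delta D^m$. This is the bound for $c_1(X)$. Next, suppose that \eqref{eq:frame} holds. Then $\sum_j|\langle u^j,y'\rangle||\langle v,f^j\rangle|\le\Delta\|y'\|_X\|v\|_*$ for all $y'$ and $v$. Expand the coordinate vectors in the frame, and use the inequalities of Cauchy--Schwarz and Khintchine:
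\begin{align*}
|I_1|=\sum_j\sum_{i\in I_1}u^j_i\langle v^i,f^j\rangle
&\lesssim\sum_j|u^j\one_{I_0}|\;\E|\langle v^\omega,f^j\rangle|\\
&\le B\,\E\int_\Xi\sum_j|\langle u^j,a_\theta\rangle||\langle v^\omega,f^j\rangle|\D\theta
\lesssim B\Delta D^mV .
\end{align*}
Thus $N/V\lesssim B\Delta D^m$ in this case too.
\end{proof}

\subsection{The sharp exponent}
Random signs on the whole sample give only the exponent $\frac12-\frac1{2d}$ for $c_1(X)$. To use the full strength of Theorem~\ref{thm:radon}, we place the signs on a set that is one-dimensional at every scale, and yet meets every slab in few points.

\begin{lem}\label{lem:fractal}
For every $\gamma>0$ there is a power of two $R\ge2$ with the following property. If $D=R^j$, there is a list of $D$ unit cubes, with union $U\subset[0,3D]^d$, such that:
\begin{enumerate}
\item every slab of width $\ell\ge1$ meets $\lesssim\ell D^\gamma$ cubes of the list;
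\item $D^{1-\gamma}\le|U|\le D$;
\item for $1\le\ell\le D$, the set $U$ is covered by at most $D/\ell$ cubes of side $3R\ell$.
\end{enumerate}
\end{lem}

\begin{proof}
If $R$ is large, there are points $w_1,\dots,w_R\in[0,1]^d$ such that every slab of width $(1+2\sqrt d)/R$ contains at most $R^\gamma$ of them. Indeed, within the unit cube each such slab lies in one of $O(R^d)$ fixed slabs of width $O(1/R)$. For independent uniform points, each of the latter contains more than $R^\gamma$ points with probability $O(e^{-R^\gamma})$.

Take the cubes $g+[0,1]^d$ with corners
\[
g=\sum_{l=1}^jR^lw_{i_l},\qquad(i_1,\dots,i_j)\in\{1,\dots,R\}^j .
\]
The terms of index less than $l$ add up to a point of $[0,2R^{l-1}]^d$. Suppose that $g$ lies in a given slab of width $1$, and that $i_{l+1},\dots,i_j$ are known. Then $w_{i_l}$ lies in a known slab of width $(1+2\sqrt d)/R$, which leaves at most $R^\gamma$ choices for $i_l$. Hence the given slab contains at most $D^\gamma$ corners, counted with multiplicity. This proves (i). It also shows that no point lies in more than $D^\gamma$ cubes, which proves (ii). Finally, fixing $i_{l+1},\dots,i_j$ shows that $U$ is covered by $D/R^l$ cubes of side $3R^l$. For (iii), take the least $l\ge0$ with $R^l\ge\ell$.
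\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Proposition~\ref{prop:upper}. Fix $\gamma\in(0,1/4]$ with $(m+7)\gamma\le\varepsilon$, and take $R$ from Lemma~\ref{lem:fractal}. Let $D$ be the least power of $R$ with $D^d\ge N^{1+\gamma}$. Then $\ell_0\lesssim N^{\gamma/d}$ and $D^d\le N^2$. By Lemma~\ref{lem:regular}, we may assume that the sample is regular. For $p\ge2$, the lower bound follows from \eqref{eq:riesz} and Lemma~\ref{lem:euclid}(i). By \eqref{eq:order}, it remains to treat $p=1$.

The sample is now fixed. Let $\zeta$ be uniform on $[-3D,D]^d$ and independent of $\omega$, and define
\[
J=\{i\in I_1:z_i\in U+\zeta\},\qquad y=\omega\one_J .
\]
Since $z_i-U\subset[-3D,D]^d$, each $i\in I_1$ belongs to $J$ with probability $|U|/(4D)^d$.

We first bound $\|y\|_X$ from below. The vector $v=\sum_{i\in J}\omega_iv^i$ satisfies $\langle v,y\rangle=|J|$. A unit cube contains at most one point $z_i$ with $i\in I_0$. By Lemma~\ref{lem:test}(ii) and Lemma~\ref{lem:fractal}(i), for each $\theta$ only $\lesssim\ell_0D^\gamma$ indices $i\in J$ have $\langle v^i,r_\theta\rangle\ne0$. Hence $\|v\|_*\lesssim h^{m-1}\ell_0D^\gamma$. Since $\E|J|\gtrsim ND^{1-\gamma-d}=\ell_0^{-d}D^{1-\gamma}$, we get
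\begin{equation}\label{eq:low}
\E\|y\|_X\gtrsim\ell_0^{-m-d}D^{m-2\gamma}.
\end{equation}

Next we bound the action of a linear functional on $y$. Let $u\in\R^N$, and let $u\one_{I_0}=\sum_Qu^Q$ be an optimal decomposition for the norm $\blk\cdot$. By Lemma~\ref{lem:fractal}(iii), the set $U+\zeta$ meets $Q$ with probability
\[
\lesssim\frac D{\ell(Q)}\Big(\frac{\ell(Q)}D\Big)^d\le\frac{\ell(Q)}D,
\]
because $d\ge2$. The vector $u^Q\one_J$ vanishes outside this event, and $\E|u^Q\one_J|^2\le D^{1-d}|u^Q|^2$. By the Cauchy--Schwarz inequality and Theorem~\ref{thm:radon},
\[
\E|\langle u,y\rangle|\le\E|u\one_J|\le\sum_Q\E|u^Q\one_J|
\lesssim D^{-d/2}\sum_Q\ell(Q)^{1/2}|u^Q|\lesssim D^{-d/2}N^{3\gamma}\|\cA u\|_1 .
\]

Finally, let $T$ satisfy \eqref{eq:T} with $p=1$. Apply the last estimate to $u=u^s$, integrate in $s$ and use \eqref{eq:budget}. This gives
\[
\E\|y\|_X\le\E\|Ty\|_{L^1(\nu)}\lesssim D^{-d/2}N^{3\gamma}\Delta D^m .
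\]
Comparing with \eqref{eq:low}, we conclude that
\[
\Delta\gtrsim\ell_0^{-m-d}D^{d/2-2\gamma}N^{-3\gamma}\gtrsim N^{1/2-(m+6)\gamma}.
\]
Hence $c_1(X)\ge N^{1/2-\varepsilon}$ for large $N$.
\end{proof}

\subsection{The remaining statements}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
Let $\hat f$ be a fitting rule with $\Lip(\hat f)<\infty$. Fix a smooth probability density $\phi$ on $\R^N$ with compact support, and convolve the $\bb_m$-valued map $y\mapsto\hat f_y$ with $r^{-N}\phi(y/r)$. The result is smooth, and its Lipschitz constant is at most $\Lip(\hat f)$. So its derivative at the origin is a linear map $T_r:\R^N\to\bb_m$ with $\|T_ry\|_{\bb_m}\le\Lip(\hat f)\|y\|_X$.

The residual $\hat f_y|_X-y$ is bounded, so the derivative of its convolution tends to zero as $r\to\infty$. Hence $y\mapsto(T_ry)|_X$ tends to the identity. For large $r$, we thus have $\|T_ry\|_{\bb_m}\ge\|(T_ry)|_X\|_X\ge\|y\|_X/2$ for all $y$.

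In Theorem~\ref{thm:source}, the term $\|Pf\|_{\bb_m}$ is comparable to the $\ell^1$ norm of the coefficients of $Pf$. Therefore $\bb_m$ is isomorphic to a subspace of a space of bounded measures, with constants depending only on $d,m,\beta$. Composing $T_r$ with this isomorphism gives $c_1(X)\lesssim\Lip(\hat f)$. The other claims follow from Theorem~\ref{thm:main} and Proposition~\ref{prop:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frame}]
Choose $\gamma$ and $D$ as in the proof of Theorem~\ref{thm:main}. For a regular sample, Theorem~\ref{thm:radon} gives $|u\one_{I_0}|\le\blk{u\one_{I_0}}\lesssim N^{3\gamma}\|\cA u\|_1$. The claim follows from Lemma~\ref{lem:euclid}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Let $D=\ell_0N^{1/d}$, where $\ell_0$ is a large constant, and let $I_0=\{1,\dots,N\}$. The points $z_i$ are $c_0\ell_0$-separated. Take nonnegative functions $\kappa_0,\kappa_1,\kappa_2\in C^\infty(S^{d-1})$, normalized by $\Psi_{\kappa_l}(0)=1$. We choose $\kappa_0$ constant, and $\kappa_1,\kappa_2$ supported in small caps around the first two coordinate vectors. By Lemma~\ref{lem:basic}(iii) and Schur's test, if $\ell_0$ is large enough, the matrices $\mathsf K_l=(\Psi_{\kappa_l}(z_i-z_j))_{i,j}$ are within $1/4$ of the identity in operator norm.

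In particular, $|u|^2\lesssim\langle\mathsf K_0u,u\rangle\lesssim\|\cA u\|_2^2$, and Lemma~\ref{lem:euclid}(i) gives the bound for $p\ge2$. Moreover, $(\mathsf K_lu)_i=\langle\kappa_l\,\cA\delta_{z_i},\cA u\rangle$, so that
\[
|u|^2\lesssim\langle\mathsf K_1u,\mathsf K_2u\rangle
\lesssim\iint\kappa_1(n)\kappa_2(n')\,|\cA u(\theta)|\,|\cA u(\theta')|\;\big|\{i:\theta,\theta'\in H_{z_i}\}\big|\D\theta\D\theta' .
\]
Two transversal slabs of width $2$ have $\lesssim D^{d-2}$ points $z_i$ in common. Hence $|u|\lesssim D^{(d-2)/2}\|\cA u\|_1$. By Lemma~\ref{lem:euclid}(ii), both $c_1(X)$ and $\unc(X)$ are $\gtrsim(D/L)^{1/2}$. We conclude by \eqref{eq:order} and the first claim of Corollary~\ref{cor:lip}.
\end{proof}

\appendix

\section{Two auxiliary estimates}\label{app}

The proof of Lemma~\ref{lem:cluster} uses Kergin interpolation, in the form given by Micchelli and Milman \cite{mm}. If $F$ is smooth and $z_1,\dots,z_j\in\R^d$, then the polynomial
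\begin{equation}\label{eq:kergin}
P_F(z)=\sum_{l=0}^{j-1}\int\nabla^lF(s_0z_1+\dots+s_lz_{l+1})[z-z_1,\dots,z-z_l]\D s_1\cdots{\rm d}s_l
\end{equation}
agrees with $F$ at $z_1,\dots,z_j$. Here $\nabla^lF$ is the $l$-th differential of $F$, and the integral extends over $s_0,\dots,s_l\ge0$ with $s_0+\dots+s_l=1$.

\begin{proof}[Proof of Lemma~\ref{lem:cluster}]
Suppose first that $Z$ has diameter at most $r$. Translating $\mu$ does not change $\|\cA\mu\|_2$, so we may assume that $0\in Z$. We have $\int F\D\mu=\int P_F\D\mu$. By \eqref{eq:kergin}, $P_F$ has degree less than $q$, and its coefficients are bounded by a constant, depending on $r$, times $\|F\|_{C^q(B(0,r))}$.

Since $\psi=\varphi^{(d)}$ and $\int\varphi=1$, the function $p_l(s)=\int\psi(s-t)t^{d+l}\D t$ is a polynomial of degree exactly $l$. Hence the functions $p_l(n\cdot z)$, with $l<q$ and $n\in S^{d-1}$, span the polynomials of degree less than $q$. The functions $\cA^*\Phi$ with $\Phi(n,t)=\sum_{l<q}\kappa_l(n)t^{d+l}$ and $\kappa_l$ continuous form a subspace of this finite-dimensional space. Its closure contains every $p_l(n\cdot z)$, so it is the whole space.

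Fix such a $\Phi$ for each monomial of degree less than $q$. We have $\int\cA^*\Phi\D\mu=\int_\Xi\Phi\,\cA\mu\D\theta$, and $\cA\mu$ vanishes for $|t|>r+1$. Therefore
\begin{equation}\label{eq:local}
\Big|\int F\D\mu\Big|\le C(r)\|\cA\mu\|_2\|F\|_{C^q(B(0,r))},\qquad
\|\cA\mu\|_\infty\le C(r)\|\cA\mu\|_2 ,
\end{equation}
where the second bound follows from the first with $F(z)=\psi(n\cdot z-t)$, after enlarging $C(r)$.

For a general set $Z$, define $r_1=1$ and $r_{l+1}=\max\{2r_l,\,C'C(r_l)^2\}$, where $C'$ is a large constant depending on $q$ and $d$. For some $l\le q^2$, no distance between two points of $Z$ lies in $(r_l,r_{l+1}]$. Then $Z$ splits into groups of diameter at most $r_l$, at mutual distances greater than $r_{l+1}$. Write $\mu=\sum_a\mu_a$ accordingly. By \eqref{eq:local} and Lemma~\ref{lem:basic}(i), for $a\ne a'$,
\[
|\langle\cA\mu_a,\cA\mu_{a'}\rangle|\le\frac{C_dq^2C(r_l)^2}{r_{l+1}}\|\cA\mu_a\|_2\|\cA\mu_{a'}\|_2
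\le\frac1{2q}\|\cA\mu_a\|_2\|\cA\mu_{a'}\|_2 .
\]
Hence $\sum_a\|\cA\mu_a\|_2^2\le2\|\cA\mu\|_2^2$. Applying \eqref{eq:local} to each group proves the lemma with $r_0=r_{q^2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
By scaling, we may take $\tau=1$. Let $\lambda_j=\E\xi_j$ and $v=\sum_j\lambda_ja_j^2$. Then $\E e^{isZ}=e^{is\E Z}e^{g(s)}$, where $g(s)=\sum_j\lambda_j(e^{isa_j}-1-isa_j)$. For $|s|\le2$ we have $|g'(s)|\le v|s|$ and $\operatorname{Re}g(s)\le-vs^2/3$. Moreover, $\chi(x)=\int_{-2}^2\phi(s)e^{isx}\D s$ with $\phi(s)=(2-|s|)/4$. One integration by parts gives
\[
|\E Z|\;\E\chi(Z)\le\int_{-2}^2|(\phi e^g)'(s)|\D s
\le1+\frac12\int_\R v|s|e^{-vs^2/3}\D s\le\frac52 .\qedhere
\]
\end{proof}

\end{document}
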